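# The Cone of Nonnegative Binary Quartics: An Irreducible Canonical Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical barrier of a semi-homogeneous convex cone is governed by an ordinary differential equation of second order. Up to dimension four the order can always be lowered to one. We show that this fails in dimension five. No germ of the canonical barrier of the cone of nonnegative binary quartics can be obtained from rational functions by finitely many compositions, differentiations, implicit equations, linear differential systems of any size, and nonlinear scalar differential equations of first order. The same holds for the cone of positive semidefinite $3\times3$ Hankel matrices, and for the members with transcendental parameter of a family joining these two cones. One member of the family has an elementary barrier, and the remaining algebraic parameters are left open. The proof turns the Monge-Ampère equation into a geodesic equation and studies the holonomy of one explicit geodesic.

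## 1 Introduction

Let $K\subset\mathbb R^n$ be a proper cone, that is, a closed convex cone with interior points and without lines. The problem
$$\det D^2F=e^{2F},\qquad D^2F\succ0,\qquad F|_{\partial K}=+\infty \tag{1}$$
has exactly one solution on $K^\circ$, the *canonical barrier*. It is real analytic and satisfies
$$F(gx)=F(x)-\log|\det g|,\qquad g\in\operatorname{Aut}(K), \tag{2}$$
and its level sets are complete hyperbolic affine spheres (Cheng and Yau, 1982; Hildebrand, 2014a; Fox, 2015). The cone is *semi-homogeneous* if the generic orbits of $\operatorname{Aut}(K)$ have codimension at most one. In that case (2) turns (1) into an ordinary differential equation (ODE) of second order.

Hildebrand (2014b) found the semi-homogeneous cones in $\mathbb R^3$ and expressed their barriers by elliptic integrals. Valiakhmetov, Obzherin, Chernov and Hildebrand (2026a) classified those in $\mathbb R^4$, with the aim of making further canonical barriers available to conic optimization. In a companion paper (2026b) they derived the ODE for six families. They found first integrals for the four families with abelian symmetry group and left the other two as boundary-value problems. We observe in Appendix D that for every cone in their classification the ODE can be lowered to first order.

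We prove that four is the last dimension in which such a simplification is always possible. The counterexample is the five-dimensional cone of nonnegative binary quartics, on which $\mathrm{GL}_2(\mathbb R)$ acts with orbits of codimension one. Its canonical barrier is *irreducible*: it lies outside a class of functions closed under composition, implicit equations, linear differential systems and arbitrary scalar first-order equations. In particular, it has no explicit, implicit or parametric formula in terms of quadratures and elliptic or hypergeometric functions. We know of no earlier irreducibility result for a canonical barrier.

Irreducibility of this kind was first proved for the first Painlevé equation, by Nishioka (1988) and Umemura (1988). Our definition is modelled on the reducible foliations of Casale (2008). Testing integrability along a particular solution goes back to Ziglin (1982) and, for higher variations, to Morales-Ruiz, Ramis and Simó (2007). The closest work in method is that of Casale and Weil (2018), who deduce irreducibility from first and higher variational equations through the Malgrange pseudogroup. We follow their strategy, but replace pseudogroup theory by an elementary induction on jets of curves. Since the barrier is one particular solution of the ODE, we must also show that it lies on no algebraic surface or curve.

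Section 2 defines reducible functions and the cones, and Section 3 states the results. Section 4 derives the geodesic equation. Sections 5 and 6 prove that all its non-algebraic solutions are irreducible, and Section 7 deals with algebraic solutions. The longer computations are in the appendices.

## 2 Reducible functions, the cones, and notation

Submanifolds of $\mathbb C^N$ are complex, connected and locally closed. Rational maps and forms used on a submanifold are assumed regular along it.

**Definition 1 (Admissible manifolds).** A submanifold $\Gamma\subset\mathbb C^N$ is *admissible* if there is a chain $\Gamma_0\supset\dots\supset\Gamma_\ell=\Gamma$, with $\Gamma_0$ open in $\mathbb C^N$, in which each step has one of two types.

- *Linear step.* $\Gamma_j$ is open in a level set of a holomorphic map $Z:\Gamma_{j-1}\to\mathrm{GL}_m(\mathbb C)$ of constant rank, and $Z^{-1}dZ$ is the restriction of a matrix $\Omega$ of rational 1-forms.
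- *First-order step.* $\Gamma_j$ is a hypersurface in $\Gamma_{j-1}$, and $T\Gamma_j=T\Gamma_{j-1}\cap\ker\omega$ along $\Gamma_j$ for a rational 1-form $\omega$.

Thus $T\Gamma_j$ is the common kernel of the rational forms used in the first $j$ steps.

**Definition 2 (Reducible germs).** A holomorphic germ $f:(\mathbb C^n,x_0)\to\mathbb C^m$ is *reducible* if there are an admissible $\Gamma$ and rational maps $\pi,\rho$ such that $\pi|_\Gamma$ is a submersion onto a neighbourhood of $x_0$ and $\rho=f\circ\pi$ on $\Gamma$. Otherwise it is *irreducible*. Real analytic germs are identified with their complexifications.

A reducible germ stays reducible at nearby points. The next lemma, proved in Appendix A, shows how large the class is.

**Lemma 1 (Closure properties).** *Rational germs are reducible. The class of reducible germs is closed under forming tuples, composition, partial differentiation and the implicit function theorem. It contains the fundamental matrices of integrable linear systems $dY=\sum A_i(x)Y\,dx_i$ with reducible $A_i$. It also contains the holomorphic solutions of scalar equations $dy=\sum f_i(x,y)\,dx_i$ with reducible $f_i$.*

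We now define the cones. Put $J=\operatorname{diag}(1,-1,-1)$, and let $V$ be the five-dimensional space of real symmetric $3\times3$ matrices $X$ with $\operatorname{tr}JX=0$. The group $O(1,2)$ acts on $V$ by $X\mapsto gXg^T$ and preserves the nondegenerate form $\langle X,Y\rangle=\frac16\operatorname{tr}JXJY$. For $0\le a\le1$ let
$$K_a=\{X\in V:\ X-\mu J\succeq0\ \text{ and }\ X-a\mu J\succeq0\ \text{ for some }\mu\in\mathbb R\}.$$
These cones are convex and invariant. They are closed because $\mu$ is bounded in terms of the diagonal of $X$.

The Hankel condition on a symmetric $3\times3$ matrix $H$ reads $\operatorname{tr}J'H=0$ for a matrix $J'$ congruent to $J$. Hence $K_0$ is isomorphic to the cone of positive semidefinite Hankel matrices. Its dual with respect to $\langle\cdot,\cdot\rangle$ is $K_1$, which is therefore isomorphic to the cone of nonnegative binary quartics. Since $K_0\subset K_a\subset K_1$, every $K_a$ is proper. Such families of invariant cones are familiar from causal symmetric spaces (Hilgert and Ólafsson, 1997).

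The diagonal matrices in $V$ form a Euclidean plane, with polar coordinates
$$X(r,\theta)=r\operatorname{diag}\bigl(2\cos\theta,\ \cos\theta+\sqrt3\sin\theta,\ \cos\theta-\sqrt3\sin\theta\bigr).$$
The interior of $K_a$ meets this plane in the sector
$$|\theta|<\theta_a,\qquad \tan\theta_a=\frac{1+2a}{\sqrt3},\qquad \frac\pi6\le\theta_a\le\frac\pi3 .$$
If $X\in K_a^\circ$, then $X-\mu J\succ0$ for some $\mu$. By simultaneous diagonalization, the orbit of $X$ meets the sector. Thus $K_a$ is semi-homogeneous. We denote its canonical barrier by $F_a$. The choice of a volume form on $V$ changes it only by a constant.

## 3 The main results

**Theorem 2 (Irreducible canonical barriers).** *Let $a=0$, or $a=1$, or let $a\in(0,1)$ be transcendental. Then every germ of $F_a$ is irreducible.*

**Theorem 3 (The critical dimension).** *If $n\le4$, the canonical barrier of every proper semi-homogeneous cone in $\mathbb R^n$ is reducible on a dense open subset of the interior. For every $n\ge5$ there is a proper semi-homogeneous cone in $\mathbb R^n$ whose canonical barrier has no reducible germ.*

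The first part is proved in Appendix D. For the second, take $K_1\times\mathbb R_+^{n-5}$. Its canonical barrier is $F_1(X)-\sum\log x_i$, so Theorem 2 and Lemma 1 apply.

Some restriction on $a$ is necessary in Theorem 2.

**Proposition 4 (An elementary member).** *Let $a=(\sqrt3-1)/2$, and let $\lambda(X)$ be the largest eigenvalue of $JX$. Then*
$$F_a(X)=-\tfrac52\log\bigl(3\lambda(X)^2-\operatorname{tr}(JXJX)\bigr)+\mathrm{const}.$$

**Table 1.** Summary of the results.

| cone | dimension | canonical barrier |
|---|---|---|
| any semi-homogeneous cone | $\le4$ | generically reducible |
| Hankel cone $K_0$, nonnegative quartics $K_1$ | 5 | irreducible |
| $K_a$, $a$ transcendental | 5 | irreducible |
| $K_a$, $a=(\sqrt3-1)/2$ | 5 | elementary |
| $K_a$, other algebraic $a$ | 5 | not decided |

## 4 Reduction to a geodesic equation

Let $F$ be an $O(1,2)$-invariant function on $K_a^\circ$ with $F(cX)=F(X)-5\log c$ for $c>0$. Let $f$ be its restriction to the diagonal plane. The gradient $\nabla F$ with respect to $\langle\cdot,\cdot\rangle$ is equivariant. Invariance under diagonal sign changes shows that it is diagonal at diagonal points, so we may write
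$$-\nabla F(X(r,\theta))=X(R,\psi),\qquad \psi=\psi(\theta),\qquad rR\cos(\theta-\psi)=5. \tag{3}$$

Let $\lambda_0,\lambda_1,\lambda_2$ be the diagonal entries of $JX$, and assume $\theta\ne0$. Differentiating the equivariance shows that the derivative of $\nabla F$ multiplies the off-diagonal direction $(i,j)$ by
$$\frac{\lambda_i(\nabla F)-\lambda_j(\nabla F)}{\lambda_i(X)-\lambda_j(X)}. \tag{4}$$
The product of the three denominators is a constant multiple of $r^3\sin3\theta$. On the diagonal plane $R$ is homogeneous of degree $-1$, so $\det D^2f=-(R/r)^2\psi'$. Therefore
$$\det D^2F=\mathrm{const}\cdot\Bigl(\frac Rr\Bigr)^5\,\frac{\sin3\psi}{\sin3\theta}\;\psi'. \tag{5}$$

**Proposition 5 (The geodesic equation).** *For $F=F_a$ we have $\psi'<0$, and $\psi$ maps $(0,\theta_a)$ onto $(\theta_a-\frac\pi2,0)$. Its graph is a geodesic of the metric*
$$\frac{\sin3\theta\,\sin3\psi}{\cos^5(\theta-\psi)}\;d\theta\,d\psi. \tag{6}$$

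*Proof.* Since $D^2f\succ0$, we have $\psi'<0$. By symmetry $\psi$ is odd. The function $f$ is a logarithmically homogeneous convex barrier on the sector, so $-\nabla f$ maps it onto the open dual sector $|\psi|<\frac\pi2-\theta_a$. This gives the range.

Along a level curve of $f$ we have $d\log r=\tan(\theta-\psi)\,d\theta$. Then (3) gives $d\log R=-\tan(\theta-\psi)\,d\psi$. By (1), expression (5) is constant along this curve. Its logarithmic derivative yields
$$\psi''/\psi'=5(1+\psi')\tan(\theta-\psi)+3\cot3\theta-3\psi'\cot3\psi .$$
The non-null geodesics $s=s(t)$ of a metric $e^{\Lambda}dt\,ds$ are the solutions of $s''/s'=\Lambda_t-\Lambda_ss'$. For (6) this is the equation just obtained. ∎

This is analogous to the reduction of invariant minimal submanifolds to geodesics by Hsiang and Lawson (1971).

In the variables $t=e^{2i\theta}$, $s=-e^{2i\psi}$, the metric (6) is a constant multiple of $e^\Lambda dt\,ds$, where
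$$e^{\Lambda}=\frac{(t^3-1)(s^3+1)}{(s-t)^5}.$$
The geodesic equation becomes
$$s''=s'\left(\frac{5(1+s')}{s-t}+\frac{3t^2}{t^3-1}-\frac{3s^2s'}{s^3+1}\right). \tag{7}$$
With $v=s'$, it is described by the vector field
$$\mathcal X=\partial_t+v\,\partial_s+v(\Lambda_t-\Lambda_sv)\,\partial_v$$
on the affine variety
$$M=\{(t,s,v)\in\mathbb C^3:\ v(s-t)(t^3-1)(s^3+1)\neq0\}.$$

**Theorem 6 (Irreducibility of the equation).** *Every holomorphic solution germ $s(t)$ of (7) is algebraic or irreducible.*

The proof occupies the next two sections.

## 5 The holonomy of one explicit geodesic

Equation (7) has the solution $s=-t$, that is, $\psi=\theta$. Let $C\subset M$ be its trajectory. Near $C$ put $3\theta=x+y$ and $3\psi=x-y$. Up to a constant factor, (6) becomes
$$L\,(dx^2-dy^2),\qquad L=\frac{\sin^2x-\sin^2y}{\cos^5(2y/3)}.$$
The Lagrangian $-\sqrt{L(1-y_x^2)}$ has the Hamiltonian $\sqrt{L+p^2}$, where we take the branch close to $\sin x$. Use $z=-\cos x$ as time and put $\sigma=1/(1-z^2)$. The Hamiltonian is then
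$$H=\sqrt{\frac{1-\sigma\sin^2y}{\cos^5(2y/3)}+\sigma p^2}=1+H_2+H_4+\dots,$$
where $H_k$ has degree $k$ in $(y,p)$. Write $\cos^{-5}(2y/3)=1+\nu y^2+by^4+\dots$, so that $\nu=10/9$. Then
$$2H_2=\sigma p^2-(\sigma-\nu)y^2,\qquad 8H_4=4\bigl(b+(\tfrac13-\nu)\sigma\bigr)y^4-(2H_2)^2. \tag{8}$$

Let $\hat C=\{x\in\mathbb C/6\pi\mathbb Z:\sin x\ne0\}$. The function $z$ makes $\hat C$ a finite covering of $\mathbb C\setminus\{\pm1\}$. Near $\hat C\times\{0\}$ the map $(x,y,p)\mapsto(t,s,v)$ is a well-defined local biholomorphism, and it takes solutions to trajectories of $\mathcal X$.

Fix a base point of $\hat C$, with image $o\in C$. Continuing small solutions along loops in $\hat C$ gives the *holonomy group* $\mathcal G$. It consists of odd biholomorphic germs of $(\mathbb C^2,0)$ that preserve $dy\wedge dp$. The flow identifies this $(\mathbb C^2,0)$ with the germ at $o$ of the plane $t=\mathrm{const}$, which we call the *transversal*. An $\mathcal X$-invariant object defined on all of $M$ induces a $\mathcal G$-invariant object on the transversal.

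**Lemma 7 (Two properties of the holonomy).**

1. *The linear parts of the elements of $\mathcal G$ preserve no nonempty finite set of lines in $\mathbb C^2$.*
2. *No formal change of coordinates makes all elements of $\mathcal G$ linear.*

*Proof.* The linearized system $y'=\sigma p$, $p'=(\sigma-\nu)y$ is the associated Legendre equation
$$\bigl((1-z^2)y'\bigr)'+\Bigl(\frac{10}9-\frac1{1-z^2}\Bigr)y=0. \tag{9}$$
Its exponents at each of $z=\pm1$ are $\pm\frac12$. At infinity its solutions behave like $z^{2/3}$ and $z^{-5/3}$. So the local monodromies $A_\pm$ at $\pm1$ have the single eigenvalue $-1$, whereas $A_+A_-$ does not have the eigenvalue $1$. Hence $A_+$ and $A_-$ have no common eigenline.

In particular $A_+\ne-I$, so the only finite orbit of $A_+$ on $\mathbb P^1$ is its eigenline. Thus the monodromy group of (9) has no finite orbit on $\mathbb P^1$. The linear parts of $\mathcal G$ form a subgroup of finite index, and part 1 follows.

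Part 2 is a computation with $H_4$, given in Appendix B. ∎

By part 1, a binary form that all the linear parts preserve up to scalars must be constant.

## 6 The transcendental case

### 6.1 Invariant surfaces

**Lemma 8 (No invariant surface).** *No algebraic surface in $M$ is invariant under $\mathcal X$.*

*Proof.* Suppose an irreducible polynomial $\Phi=\sum_{i=0}^m\varphi_i(t,s)v^i$, with $\varphi_m\ne0$, defines such a surface. Then $\varphi_0\neq0$, and $\Phi$ is not divisible by $s-t$. Invariance and a comparison of degrees in $v$ give $\mathcal X\Phi=(k_0+k_1v)\Phi$, with $k_0(t,s)$ and $k_1(t,s)$ regular on $M$. The coefficients of $v^0$ and $v^{m+1}$ show that
$$k_0=\partial_t\log\varphi_0,\qquad k_1=\partial_s\log\varphi_m-m\Lambda_s .$$

Hence every irreducible factor of $\varphi_0$ involving $t$ divides $(s-t)(t^3-1)$. Likewise, every irreducible factor of $\varphi_m$ involving $s$ divides $(s-t)(s^3+1)$. Thus
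$$k_0=\frac{\alpha'(t)}{\alpha(t)}-\frac{e_0}{s-t},\qquad k_1=\frac{\beta'(s)}{\beta(s)}+\frac{e_1}{s-t}-m\Lambda_s ,$$
with integers $e_0,e_1\ge0$ and polynomials $\alpha,\beta$ that do not vanish on $M$.

Multiply the invariance relation by $s-t$ and set $s=t$. The nonzero polynomial $\bar\Phi=\Phi(t,t,v)$ satisfies
$$5v(1+v)\,\bar\Phi_v=\bigl(-e_0+(e_1+5m)v\bigr)\bar\Phi .$$
Let $v^i$ and $v^j$ be the lowest and highest powers of $v$ in $\bar\Phi$. Then $5i=-e_0$ and $5j=e_1+5m$. Since $0\le i\le j\le m$, we get $e_0=e_1=0$.

Now $\mathcal X\Lambda=\Lambda_t+\Lambda_sv$ and $\mathcal X\log v=\Lambda_t-\Lambda_sv$. It follows that
$$I=\frac{\Phi^2e^{m\Lambda}}{\alpha^2\beta^2v^m}$$
satisfies $\mathcal XI=0$. This function is regular on $M$. It is not constant, because its zero set is the given surface. So its restriction to the transversal is nonconstant and $\mathcal G$-invariant. The lowest homogeneous term of $I-I(o)$ contradicts Lemma 7(1). ∎

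### 6.2 Invariant hypersurfaces in jet spaces

Let $M_k\to M$ be the bundle of $k$-jets of smooth unparametrized curves in the planes $t=\mathrm{const}$. Then $M_0=M$ and $M_1=M\times\mathbb P^1$. For $k\ge2$ the map $M_k\to M_{k-1}$ is an affine line bundle. Two charts cover $M_k$, with fibre coordinates $v_j=d^jv/ds^j$ and $s_j=d^js/dv^j$, $1\le j\le k$.

The local flow of $\mathcal X$ permutes the planes. It therefore lifts to $M_k$, and for $k\geq 2$ it is affine on the fibres over $M_{k-1}$. With $v_0=v$, the lifted field is given by
$$\mathcal Xv_{j+1}=\mathcal D(\mathcal Xv_j)-v_1v_{j+1},\qquad \mathcal D=\partial_s+\sum_{i\ge0}v_{i+1}\partial_{v_i}. \tag{10}$$

**Proposition 9 (No invariant differential equation).** *For every $k\ge0$, no algebraic hypersurface in $M_k$ is invariant under $\mathcal X$.*

*Proof.* We use induction on $k$, starting from Lemma 8. Let $\Sigma\subset M_k$ be an irreducible invariant hypersurface. It dominates $M_{k-1}$, since otherwise the closure of its image would be an invariant hypersurface.

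*The case $k=1$.* The hypersurface is given by an irreducible binary form of degree $m\ge1$ in $(ds,dv)$, with coefficients regular on $M$. By Lemma 7(1), all the coefficients vanish at $o$. If $m\ge2$, the discriminant is a nonzero regular function. Its zero set is invariant and contains $o$, contrary to Lemma 8.

Hence $m=1$, and $\Sigma$ defines a $\mathcal G$-invariant line field on the transversal. The common zero set of the two coefficients is invariant and has codimension at least two. So the line field is spanned by a holomorphic vector field $Y$ with an isolated zero at $o$. Each element of $\mathcal G$ multiplies $Y$ by a unit.

Let $Y_j$ be the lowest homogeneous part of $Y$, and let $\mathcal E=y\partial_y+p\partial_p$. The binary form $\det(Y_j,\mathcal E)$ vanishes by Lemma 7(1). So $Y_j=g\,\mathcal E$ for a binary form $g$, which is constant for the same reason. We may thus assume $Y=\mathcal E+{}$higher terms.

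There is exactly one formal series $u$ with $\operatorname{div}(uY)=2$, because in degree $j$ this equation determines $(j+2)u_j$ from the lower terms. Since $\mathcal G$ preserves area, it preserves $uY$. The linear part $\mathcal E$ of $uY$ has no resonances, so a formal change of coordinates turns $uY$ into $\mathcal E$. A formal map preserving $\mathcal E$ is linear. This contradicts Lemma 7(2).

*Passing to a section for $k\ge2$.* The barycentres of the generic fibres of $\Sigma\to M_{k-1}$ form an invariant rational section of $M_k\to M_{k-1}$. Its polar set is empty or an invariant hypersurface, so by induction the section is regular. Over a fixed point of $M$ it is given in the two charts by polynomials:
$$v_k=P(v_1,\dots,v_{k-1}),\qquad s_k=\tilde P(s_1,\dots,s_{k-1}). \tag{11}$$

*The case $k=2$.* Since $s_1=1/v_1$ and $s_2=-v_2/v_1^3$, the polynomial $P$ has degree at most three. Such a second-order equation describes the unparametrized geodesics of a projective class of torsion-free holomorphic connections on the transversal. Exactly one connection in this class makes $dy\wedge dp$ parallel. It is $\mathcal G$-invariant, so its exponential map at $o$ linearizes $\mathcal G$. This again contradicts Lemma 7(2).

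*The case $k\ge3$.* Here no pair of compatible polynomials (11) exists at all. Give $v_j$ and $s_j$ the weight $j-1$. The transition formulas $s_{j+1}=v_1^{-1}\mathcal Ds_j$ preserve weights, so we may replace $P,\tilde P$ by their parts of weight $k-1$. By induction, the same formulas give
$$s_k=-v_1^{-k-1}v_k+c_k\,v_1^{-k-2}v_2v_{k-1}+(\text{terms free of }v_{k-1},v_k),\qquad c_k>0 .$$
The only monomial of weight $k-1$ in $v_2,\dots,v_{k-1}$ that involves $v_{k-1}$ is $v_2v_{k-1}$. Let $q(v_1)$ be its coefficient in $P$, and let $\tilde q(s_1)$ be the coefficient of $s_2s_{k-1}$ in $\tilde P$. Comparing coefficients of $v_2v_{k-1}$ gives
$$\tilde q(1/v_1)=c_kv_1-v_1^2\,q(v_1).$$
No polynomials $q,\tilde q$ satisfy this. ∎

### 6.3 Proof of Theorem 6

Let $s(t)$ be a reducible solution that is not algebraic. After moving the base point, its trajectory lies in $M$. The Zariski closure of the trajectory is irreducible and invariant. It is not a curve, and by Lemma 8 it is not a surface. Hence $t,s,v$ are algebraically independent.

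Let the chain $\Gamma_0\supset\dots\supset\Gamma_\ell=\Gamma$ in $\mathbb C^N$ represent the germ $(s,s')$, which is reducible by Lemma 1. Let $E$ be the field generated over $\mathbb C$ by the coordinates $x_1,\dots,x_N$ restricted to $\Gamma$. It contains $t,s,v$. We identify a $\mathbb C$-derivation $\xi$ of $E$ with the vector $(\xi x_1,\dots,\xi x_N)$. Rational forms can then be evaluated on derivations, and the chain rule gives
$$d\omega(\xi,\eta)=\xi\,\omega(\eta)-\eta\,\omega(\xi)-\omega([\xi,\eta]). \tag{12}$$

Let $\mathfrak f_j$ be the $E$-space of derivations annihilated by the forms of the first $j$ steps. At a generic point of $\Gamma$, their vectors are tangent to $\Gamma_j$. These forms and their differentials vanish on $\Gamma_j$. By (12), $\mathfrak f_j$ is closed under brackets.

Define the *rank* of an $E$-space of derivations as the dimension of its image under $\xi\mapsto(\xi t,\xi s,\xi v)$. By algebraic independence, $\mathfrak f_0$ has rank three. The space $\mathfrak f_\ell$ consists of the vector fields tangent to $\Gamma$ with coefficients in $E$. It has rank one, and it contains an element $D$ that acts on $t,s,v$ as $\mathcal X$ does.

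*Step 1: there is an $E$-space $\mathfrak f\ni D$ of rank two that is closed under brackets.* If some $\mathfrak f_j$ has rank two, we take it. Otherwise the rank falls from three to one at some step $j$. A first-order step lowers the dimension by at most one, so this step is linear.

Among the entries of its matrix $\Omega$, choose a basis $\omega_1,\dots,\omega_e$ of their span in the dual of $\mathfrak f_{j-1}$. Choose $\xi_1,\dots,\xi_e\in\mathfrak f_{j-1}$ dual to this basis. On $\Gamma_{j-1}$ we have $d\Omega=-\Omega\wedge\Omega$, so $d\omega_i(\eta,\xi_l)=0$ for all $\eta\in\mathfrak f_j$. By (12), $[\mathfrak f_j,\xi_l]\subset\mathfrak f_j$. Thus each space $\mathfrak f_j+E\xi_l$ is closed under brackets. Together these spaces span $\mathfrak f_{j-1}$, so one of them has rank two.

*Step 2: such a space gives an invariant hypersurface.* Choose $\xi\in\mathfrak f$ with $\xi t=0$ and $(\xi s,\xi v)\ne0$. If $\xi s=0$, then $[\xi,D]t=0$ and $[\xi,D]s=\xi v\neq0$, so the rank would be three. We may therefore assume $\xi s=1$. Put $v_j=\xi^jv\in E$.

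Let $\mathfrak n=\{\eta\in\mathfrak f:\eta t=\eta s=0\}$. Since the rank is two, $\mathfrak n$ annihilates $v$. Since $[\mathfrak n,\xi]\subset\mathfrak n$, it annihilates every $v_j$. Moreover $[D,\xi]+v_1\xi\in\mathfrak n$, so
$$Dv_{j+1}=\xi(Dv_j)-v_1v_{j+1}.$$
By (10) and induction, $D$ acts on $t,s,v,v_1,v_2,\dots$ by the same formulas as $\mathcal X$.

The field $E$ has finite transcendence degree. Let $k\ge1$ be the first index for which $t,s,v,v_1,\dots,v_k$ are algebraically dependent. Their relations form a nonzero principal prime ideal in $\mathbb C[M][v_1,\dots,v_k]$, and this ideal is stable under $\mathcal X$. The closure of its zero set is an invariant hypersurface in $M_k$. This contradicts Proposition 9. ∎

## 7 The algebraic case

Let $s_a(t)$ be the solution of (7) that comes from $F_a$.

**Lemma 10 (Transcendental parameters).** *If $s_a$ is an algebraic function, then $a$ is an algebraic number.*

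*Proof.* Let $B\subset M$ be the Zariski closure of the trajectory, an irreducible invariant curve. Suppose it is not defined over $\overline{\mathbb Q}$. Then there are algebraically closed fields $\Bbbk_0\subset\Bbbk_1\subset\mathbb C$, with $\Bbbk_1$ of transcendence degree one over $\Bbbk_0$, such that $B$ is defined over $\Bbbk_1$ but not over $\Bbbk_0$.

The smallest $\Bbbk_0$-variety containing $B$ is then a surface. Its ideal is stable under $\mathcal X$, because $\mathcal X$ is defined over $\mathbb Q$. This contradicts Lemma 8.

Hence the plane curve $s=s_a(t)$ is defined over $\overline{\mathbb Q}$. It is not the diagonal, and by Proposition 5 its closure meets the diagonal at $t=s=e^{2i\theta_a}$. So this number is algebraic, and therefore so is $a$. ∎

**Lemma 11 (The two extreme cones).** *The functions $s_0$ and $s_1$ are not algebraic.*

The proof is in Appendix C. At the boundary of these cones the linearized equation has irrational exponents. This determines the expansion that an algebraic solution would have. A comparison argument then shows that a solution with this expansion leaves the range given by Proposition 5.

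*Proof of Theorem 2.* Suppose a germ of $F_a$ is reducible. After moving the base point slightly and applying an element of $O(1,2)$, we may place it at $X(r,\theta)$ with $0<\theta<\theta_a$. By (3), $\tan\psi$ is a quotient of two partial derivatives of $F_a$ on the diagonal plane. The variables $t$ and $s$ are Möbius functions of $\tan\theta$ and $\tan\psi$. So a germ of $s_a$ is reducible by Lemma 1. By Theorem 6 it is algebraic, contrary to Lemma 10 or Lemma 11. ∎

*Proof of Proposition 4.* Here $\theta_a=\pi/4$. The eigenvalue $\lambda=\lambda_0$ is simple on $K_a^\circ$, so the proposed function $F$ is analytic. On the diagonal plane it equals $-\frac52\log(r^2\cos2\theta)$ up to a constant. Hence $\psi=-\theta$ and $R/r=5/(r^2\cos2\theta)$.

The Hessian is positive definite on this plane. The multipliers (4) for the directions $(1,2)$, $(0,1)$, $(0,2)$ are
$$\frac Rr,\qquad-\frac Rr\cdot\frac{\lambda_0-\lambda_2}{\lambda_0-\lambda_1},\qquad-\frac Rr\cdot\frac{\lambda_0-\lambda_1}{\lambda_0-\lambda_2},$$
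also at $\theta=0$ by continuity. Their signs agree with those of $\langle\cdot,\cdot\rangle$ on these directions, so $D^2F\succ0$. By (5), a suitable additive constant gives $\det D^2F=e^{2F}$.

Finally, suppose that interior points $X_n$ converge to $X$ while $F(X_n)$ stays bounded above. Their radii then stay away from $0$, and their angles from $\pm\pi/4$. So $X-\mu J\succeq0$ for $\mu$ in an interval of positive length, and $X-\mu J\succ0$ for some $\mu$. Hence $X$ is conjugate to a diagonal point. By continuity of the eigenvalues this point has $|\theta|<\pi/4$, so $X$ is interior. This proves the boundary condition in (1). ∎

## 8 Conclusion

For semi-homogeneous cones of dimension at most four, the Monge-Ampère equation can be brought down to first order. From dimension five on, the reduction to a second-order ODE is in general the best possible, even with all linear differential equations available. This already happens on the cone of nonnegative binary quartics and on its dual.

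The result concerns exact formulas for the canonical barrier. It does not limit numerical evaluation, and $K_0$ has the different explicit barrier $-\log\det$. We have not decided whether an algebraic parameter other than $(\sqrt3-1)/2$ gives a reducible barrier. By Theorem 6, this would require the corresponding solution of (7) to be algebraic.

## Appendix A. Closure properties

We prove Lemma 1, shrinking manifolds around the base point where necessary. Rational germs need no steps. A product of admissible manifolds is admissible, since the steps can be performed on one factor after the other.

Let $h_1,\dots,h_m$ be rational functions with independent differentials on an admissible manifold. Their common level sets are admissible, by a linear step with $Z=\operatorname{diag}(e^{h_i})$.

Let $f$ and $g$ be represented by $(\Gamma,\pi,\rho)$ and $(\Gamma',\pi',\rho')$. In $\Gamma\times\Gamma'$, the equations $\pi=\pi'$ give a representation of $(f,g)$, and the equations $\rho=\pi'$ give one of $g\circ f$. The equations $\rho=0$ in $\Gamma$ represent the implicit function defined by $f=0$.

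Since $T\Gamma$ is cut out by rational forms, Cramer's rule gives a rational vector field that is regular at the base point, tangent to $\Gamma$, and mapped by $\pi$ to $\partial/\partial x_i$. Applying it to $\rho$ represents $\partial f/\partial x_i$.

For a linear system with fundamental matrix $Y_0$, let $\Gamma$ represent the coefficients. On $\Gamma\times\mathrm{GL}_m(\mathbb C)$ put $Z=Y_0^{-1}Y$. Then
$$Z^{-1}dZ=Y^{-1}\Bigl(dY-\sum A_iY\,dx_i\Bigr)$$
is rational, and the level set $Z=I$ represents $Y_0$.

For a scalar first-order equation, let $\Gamma$ represent the functions $f_i(x,y)$. The preimage in $\Gamma$ of the graph of a solution is obtained by a first-order step with $\omega=dy-\sum f_i\,dx_i$. ∎

## Appendix B. The holonomy is not linearizable

We prove Lemma 7(2).

### B.1 From a linearization to a rational solution

Let $\Psi(z)\in\mathrm{SL}_2(\mathbb C)$ be the fundamental matrix of the linearized system, normalized at the base point $z_0$. By variation of constants, the holonomy along a loop is
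$$h(u)=A\bigl(u+T(u)\bigr)+O(|u|^5).$$
Here $A$ is the monodromy of $\Psi$, and $T=(W_p,-W_y)$ is the Hamiltonian field of the quartic form
$$W(u)=\oint H_4\bigl(z,\Psi(z)u\bigr)\,dz .$$

Suppose a formal map $\phi=\mathrm{id}+\phi_2+\phi_3+\dots$ satisfies $\phi\circ h=A\phi$ for all loops. The cubic terms give $T=\phi_3-A^{-1}\phi_3\circ A$. Since $\det(T(u),u)=4W(u)$, it follows that
$$W=W_0\circ A-W_0,\qquad W_0(u)=-\tfrac14\det(\phi_3(u),u).$$
Consequently the formula
$$S\bigl(z,\Psi(z)u\bigr)=8W_0(u)+8\int_{z_0}^zH_4\bigl(\zeta,\Psi(\zeta)u\bigr)\,d\zeta$$
defines a quartic form $S=\sum_{k=0}^4g_k\,y^{4-k}p^k$ with coefficients single-valued on $\hat C$. Its derivative along the linear flow is $8H_4$.

Equation (9) is Fuchsian, so the coefficients have moderate growth at the punctures. Averaging over the sheets of $\hat C$ makes them rational in $z$. The form $-S(-z,y,-p)$ has the same derivative, so after averaging with it we may assume that $g_4$ is odd.

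### B.2 There is no rational solution

Put $w=1-z^2$, $\delta=w\,d/dz$ and $m=1-\nu w$. Then
$$\delta(w^j)=-2jzw^j,\qquad \delta(zw^j)=(2j+1)w^{j+1}-2jw^j .$$
By (8), the condition on $S$ is the system
$$\begin{aligned}
\delta g_4+g_3&=-w^{-1},\\
\delta g_3+2g_2+4mg_4&=0,\\
\delta g_2+3g_1+3mg_3&=2w^{-1}-2\nu,\\
\delta g_1+4g_0+2mg_2&=0,\\
\delta g_0+mg_1&=-w^{-1}+\tfrac43-2\nu+(4b-\nu^2)w .
\end{aligned}$$
The first four equations express $g_3,\dots,g_0$ through $g_4$. For $g_4=0$ they give
$$g_3=-w^{-1},\qquad g_2=zw^{-1},\qquad g_1=w^{-1}+\tfrac{1-5\nu}3,\qquad g_0=-zw^{-1}+\tfrac\nu2z .$$
The left side of the last equation is then $-w^{-1}+\frac43-\frac83\nu$ plus a constant multiple of $w$. The system is therefore equivalent to
$$\mathcal Lg_4=\tfrac23\nu+cw \tag{13}$$
for some constant $c$. Here $\mathcal Lg_4=\frac1{24}\delta^5g_4+\dots$ is the value of $\delta g_0+mg_1$ obtained from the first four equations with zero right sides.

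The solutions of the homogeneous system are the quartic forms in the linear first integrals of (9). So the kernel of $\mathcal L$ is spanned by products of four solutions of (9). This restricts an odd rational solution of (13) in three ways.

- It has no finite poles other than $\pm1$.
- A pole of order $j$ at $\pm1$ produces a term of the same order in $\mathcal Lg_4$, with coefficient a nonzero multiple of $j(j^2-1)(j^2-4)$. Hence $j\le2$.
- If $g_4$ has degree $j$ at infinity, then $\mathcal Lg_4$ has degree $j+5$, unless $j\in\{\frac83,\frac13,-2,-\frac{13}3,-\frac{20}3\}$. Since $j$ is an odd integer, $j\le-3$.

Thus $g_4$ is a constant multiple of $zw^{-2}$. For $g_4=zw^{-2}$ the homogeneous equations give
$$\begin{aligned}
g_3&=-4w^{-2}+3w^{-1},\\
g_2&=z\bigl(6w^{-2}+(2\nu-3)w^{-1}\bigr),\\
g_1&=-4w^{-2}+\bigl(5-\tfrac{16}3\nu\bigr)w^{-1}+\tfrac{11}3\nu-1,\\
g_0&=z\bigl(w^{-2}+(\tfrac{14}3\nu-1)w^{-1}+\nu^2-\tfrac32\nu\bigr).
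\end{aligned}$$
Hence $\mathcal L(zw^{-2})$ equals $8\nu w^{-1}$ plus a polynomial. The right side of (13) has no pole, so $g_4=0$. Then (13) forces $\nu=0$, whereas $\nu=10/9$. ∎

## Appendix C. The Hankel cone and its dual

We prove Lemma 11. The map $(\theta,\psi)\mapsto(-\psi,-\theta)$ preserves (6). Applying it when $a=1$, we obtain in both cases a geodesic with $\psi'<0$ that maps $(0,\frac\pi6)$ onto $(-\frac\pi3,0)$. Put
$$\tau=\sqrt3\tan\bigl(\tfrac\pi6-\theta\bigr),\qquad Y=\sqrt3\tan\bigl(\tfrac\pi3+\psi\bigr).$$
The metric becomes a constant multiple of $(1-\tau^2)\,Y(9-Y^2)(\tau+Y)^{-5}d\tau\,dY$. So $Y$ is an increasing analytic bijection from $(0,1)$ to $(0,3)$, and
$$\frac{Y''}{Y'}=\frac{5(Y'-1)}{\tau+Y}-\frac{Y'}Y-\frac{2\tau}{1-\tau^2}+\frac{2YY'}{9-Y^2}. \tag{14}$$
If $s_a$ is algebraic, so is $Y$. Assume this, so that $Y$ has a convergent Puiseux expansion at $\tau=0$.

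### C.1 The expansion at the boundary

Let the leading term be $c\tau^\rho$, with $c,\rho>0$, and compare the coefficients of $\tau^{-1}$ in (14). For $\rho>1$ we get $\rho-1=-5-\rho$, and for $\rho<1$ we get $\rho-1=4\rho$. Both are impossible. Hence $\rho=1$ and $5(c-1)/(c+1)=1$, so $c=\frac32$.

The polynomial
$$Y_0=\tfrac32\tau+\tfrac{45}8\tau^3+\tfrac{135}4\tau^5$$
makes both sides of (14) equal to $\frac{45}2\tau+\frac{1575}8\tau^3+O(\tau^5)$. Suppose that $Y-Y_0$ has leading exponent $1+\rho$ with $0<\rho<6$. The coefficient of $\tau^{\rho-1}$ in (14) then gives
$$\rho^2-\rho-\tfrac{12}5=0 .$$
The roots $(5\pm\sqrt{265})/10$ are irrational. Therefore $Y=Y_0+O(\tau^7)$.

### C.2 The solution grows too fast

Put $k=Y/\tau$, $j=2k-3$ and $U=Y'-3k+3$. By the expansion,
$$j=\tfrac{45}4\tau^2+O(\tau^4),\qquad U=\tfrac{135}2\tau^4+O(\tau^6).$$
Let $(0,\tau_1)\subset(0,1)$ be the maximal interval on which $U>0$. Since $(j/\tau^2)'=2U/\tau^3$, on this interval
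$$j>\tfrac{45}4\tau^2,\qquad Y>\tfrac32\tau+\tfrac{45}8\tau^3 .$$
The last expression exceeds $3$ at $\tau^2=\frac12$. Hence $\tau_1^2<\frac12$, $U(\tau_1)=0$ and $U'(\tau_1)\le0$.

At $\tau=\tau_1$ we have $k>\frac32$ and $Y'=3(k-1)>\frac32$. Substituting in (14) gives
$$\frac{\tau U'}{Y'}=jN(k)-\frac{2\tau^2}{1-\tau^2}+\frac{2\tau^2kY'}{9-Y^2},\qquad N(k)=\frac{5k^2-8k+1}{k^3-k}.$$
Since $\tau^2<\frac12$ and $kY'>\frac94$, it follows that
$$\frac{\tau U'}{Y'}\ge jN(k)-\tfrac32\tau^2-4\tau^4. \tag{15}$$

If $k\le5$, then $36k-k^2-5\ge27k>k^3-k$. Hence
$$jN(k)=\frac{2j}{15}+\frac{j^2}{15}\cdot\frac{36k-k^2-5}{k^3-k}\ \ge\ \tfrac32\tau^2+\tfrac{135}{16}\tau^4 .$$
If $k>5$, then $j>k$ and $N(k)>3/k$, so $jN(k)>3$, while $\frac32\tau^2+4\tau^4<\frac74$.

In both cases (15) gives $U'(\tau_1)>0$, a contradiction. ∎

## Appendix D. Dimensions at most four

We prove the first part of Theorem 3. Multiplying by copies of $\mathbb R_+$, we may assume $n=4$.

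By Theorem 1 of Valiakhmetov et al. (2026a), every proper semi-homogeneous cone in $\mathbb R^4$ is linearly isomorphic to a cone in their Tables 1 and 2. Their Table 3 gives, for each nonproduct family, a three-dimensional group $G$ of automorphisms. Its generic orbits are locally the level sets of the function $\iota$ in Table 2 below, where $\Delta=2xz-y^2$ and the names of the families are theirs.

Up to a permutation of coordinates, the product cones are covered by the first row with $1/r=0$ and the third row with $a=0$. The homogeneous cones are covered by the first two rows.

**Table 2.** Data for lowering the order in dimension four.

| family | invariant $\iota$ | $e^{-F_*}$ | extra flow |
|---|---|---|---|
| $K^{p,q,r}_{\alpha,\beta}$ | $\log\bigl(\lvert w\rvert x^{-1/p}y^{-1/q}z^{-1/r}\bigr)$ | $\lvert xyzw\rvert$ | $w\mapsto e^cw$ |
| $K^{2,2}_\lambda$ | $\log\bigl(\sqrt{z^2+w^2}\,x^{-\lambda}y^{\lambda-1}\bigr)$ | $xy(z^2+w^2)$ | $x\mapsto e^cx$ |
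| $K_{\mathrm{pow},a}$ | $\log(y/z)-x/z+a\log(w/z)$ | $yz^2w$ | $y\mapsto e^cy$ |
| $K_{\mathrm{par}}$ | $\log(y/z)-x/z-(w/z)^2$ | $yz^3$ | $y\mapsto e^cy$ |
| $K^N_{\gamma,\alpha,\beta}$, $K^N_{\mathrm{mix},\gamma}$, $K^N_{\mathrm{ext},\gamma}$ | $\log\bigl(\lvert w\rvert\,\lvert\Delta\rvert^{-\gamma/2}z^{\gamma-1}\bigr)$ | $\lvert\Delta\rvert^{3/2}\lvert w\rvert$ | $w\mapsto e^cw$ |
| $K^N_{\log}$ | $w/z-\log(\Delta/z^2)$ | $\Delta^{3/2}z$ | $w\mapsto w+cz$ |
| $K^N_{\log,2}$ | $\Delta/(2wz)-\log(w/z)$ | $z^{3/2}w^{5/2}$ | $x\mapsto x+cw$ |

In each row the function $F_*$ satisfies (2), both for $G$ and for the extra flow. The extra flow need not preserve the cone. It shifts $\iota$ by a nonzero multiple of $c$, so together with $G$ it acts locally transitively near a generic point. For fixed numbers $P,Q$, the function
$$e^{-2F_*}\det\bigl(D^2F_*+P\,D^2\iota+Q\,d\iota\otimes d\iota\bigr)$$
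is invariant under both, and hence locally constant. It is affine in $Q$, so it equals $A(P)+B(P)Q$ for polynomials $A,B$.

By (2), the canonical barrier has the form $F_*+\varphi(\iota)$ near a generic point. Equation (1) becomes
$$A(\varphi')+B(\varphi')\varphi''=e^{2\varphi},$$
where $B(\varphi')>0$ because $D^2F\succ0$. If $\varphi$ is constant, $F$ is elementary. Otherwise, away from the isolated zeros of $\varphi'$, we regard $P=\varphi'$ as a function of $\varphi$. It solves the first-order equation
$$P\,B(P)\,\frac{dP}{d\varphi}=e^{2\varphi}-A(P),$$
and $\varphi$ is recovered from $\varphi'=P(\varphi)$. By Lemma 1, $F$ is reducible at all these points. ∎
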